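# Sharp superlinear convergence rates for the Lanczos method applied to elliptic operators with a generic potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanke proved that the Lanczos method, applied to the inverse of an elliptic operator whose eigenvalues grow like $n^s$, has an eigenvalue error $O((q/k)^{2sk})$ after $k$ steps. He showed that this is sharp for one ordinary differential operator. Here sharpness is established, with the exact value of $q$, for elliptic Dirichlet problems in any dimension that obey Weyl's law with a power-saving remainder, once almost any potential from a family of small smooth functions has been added. The starting function is prescribed in advance. It may be any nonzero polynomial, and for second order operators with Lipschitz coefficients in dimension at least two it may be any nonzero bounded function. The main step is an almost sure lower bound $\exp(-(\log n)^{2+o(1)})$ for the $n$th eigenvalue gap. Without the potential the result can fail.

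## 1. Introduction

The smallest eigenvalues $\mu_1\le\mu_2\le\dots$ of a selfadjoint elliptic operator $L$ are commonly computed by running the Lanczos process on $L^{-1}$. If $L$ has order $2p$ and acts on a domain in $\mathbb R^d$, then $\mu_n$ grows like $n^s$ with $s=2p/d$. Hanke [10, Theorem 2.1] showed that the error after $k$ steps is then at most a multiple of

$$(q/k)^{2sk}\qquad\text{for some } q>0. \tag{1.1}$$

His principal concern was whether this rate is attained. Using Lommel polynomials, he found the exact asymptotic error for $Lu=-u''$ on $(0,1)$ and the starting function $y(x)=x$. There (1.1) is attained with $q=\pi e/4$ [10, Theorem 3.3]. For partial differential operators he reported a numerical experiment.

The subsequent theory of superlinear convergence largely rests on Rakhmanov's constrained equilibrium problem [17]; see Kuijlaars [11] for the Lanczos method and Beckermann and Kuijlaars [3] for conjugate gradients. The lower bounds of this theory assume that the eigenvalues are not too close to each other and that the components of the starting vector are not too small. In dimension $d\ge2$ neither property follows from Weyl's law, and both can fail. Krylov estimates that are derived from the size of the eigenvalues of a partial differential operator, such as the recent ones in [7], are upper bounds. Generic simplicity of the spectrum, due to Albert [2] and Uhlenbeck [18], gives no lower bound for the gaps.

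The purpose of this paper is to extend Hanke's sharpness theorem to partial differential operators. Suppose that

$$\mu_n=(n/\omega)^s\,\bigl(1+O(n^{-\tau})\bigr)\qquad\text{for some }\omega>0,\ 0<\tau<1. \tag{1.2}$$

For the Dirichlet problems and starting functions specified in Section 3, and for almost every potential $V$ from a family of small smooth functions, it will be shown that the error in the $j$th eigenvalue $\mu_j$ of $L+V$ is

$$\Bigl(\frac{q_j+o(1)}{k}\Bigr)^{2sk},\qquad q_j=\frac{e\,\omega}{\kappa}\Bigl(\frac{\mu_j}{4}\Bigr)^{1/s},\qquad \kappa=\frac2\pi\int_0^{\pi/2}\cos^{2/s}\theta\,d\theta . \tag{1.3}$$

The starting function is not random. Second order operators may have discontinuous coefficients, so the operator and the starting function of Hanke's two-dimensional experiment are admissible.

Section 2 adapts the potential theoretic method to compact operators and reduces (1.3) to lower bounds for gaps and components. The new work is in Section 3, where these bounds are proved. The treatment of the gaps borrows an idea from Dietlein and Elgart [6], who studied level spacing near the bottom of the spectrum of random Schrödinger operators. They find one potential that splits a cluster of eigenvalues, and then apply a Cartan type estimate to the discriminant. Here a cluster is split into two halves, and the discriminant is replaced by a symmetric function that detects such a splitting. As a result only $O(\log n)$ scales are needed to isolate the $n$th eigenvalue. Section 4 contains examples, some of which show that "almost every" cannot be replaced by "every".

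Exact arithmetic and exact solution of the differential equations are assumed throughout.

## 2. A general criterion for sharpness

Let $K$ be a compact, selfadjoint, positive definite operator in a real Hilbert space. Let $\lambda_1\ge\lambda_2\ge\dots$ be its eigenvalues, repeated according to multiplicity, with orthonormal eigenvectors $u_n$. A starting vector $y$ with components $\eta_n=\langle y,u_n\rangle$ defines the inner product

$$[P,Q]=\sum_n\eta_n^2P(\lambda_n)Q(\lambda_n)$$

of polynomials. An eigenvalue is called *visible* if $y$ is not orthogonal to its eigenspace. It is assumed that infinitely many eigenvalues are visible, since otherwise the Lanczos process terminates.

Let $\pi_k$ be the monic orthogonal polynomial of degree $k$. Then

$$h_k:=[\pi_k,\pi_k]=\min\{[P,P]:\ P\text{ monic of degree }k\}. \tag{2.1}$$

The zeros $\lambda_{1,k}>\dots>\lambda_{k,k}>0$ of $\pi_k$ are the Ritz values after $k$ steps. For fixed $j$, $\lambda_{j,k}$ increases to the $j$th distinct visible eigenvalue. Write $E_k(\lambda)$ for the distance from $\lambda$ to the nearest Ritz value. The notation $a_k\simeq b_k$ means that $a_k/b_k\to1$.

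**Lemma 2.1.** *If $\lambda$ is visible, then $E_k(\lambda)^{1/k}\simeq\lambda^{-2}h_k^{1/k}$.*

*Proof.* After merging equal eigenvalues and deleting invisible ones, it may be assumed that the $\lambda_n$ decrease strictly, that all $\eta_n\neq0$, and that $\lambda=\lambda_j$. The orthogonality of $\pi_k$ to $\pi_k/(\cdot-\lambda_{j,k})$ gives, for large $k$,

$$\eta_j^2(\lambda_j-\lambda_{j,k})\prod_{i\ne j}(\lambda_j-\lambda_{i,k})^2=\sum_{n\ne j}\frac{\eta_n^2\pi_k(\lambda_n)^2}{\lambda_{j,k}-\lambda_n}.$$

The numbers $\eta_n^2\pi_k(\lambda_n)^2/h_k$ are the squared components of the $k$th Lanczos vector. They add up to one, and each tends to zero because the Lanczos vectors are orthonormal. Hence the right-hand side is $\simeq h_k/\lambda_j$. The $k$th root of the product tends to $\lambda_j^2$, since $\lambda_{i,k}\to\lambda_i$ for each $i$, while $0<\lambda_{i,k}\le\lambda_i$ and $\lambda_i\to0$. ∎

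The equilibrium distribution needed below is a mixture of arcsine laws, as in Kuijlaars and Van Assche [12]. For $s=1$ it occurs in Monien's study of Hankel determinants [16].

Let $\xi$ and $\theta$ be independent and uniformly distributed in $(0,1)$ and $(0,\pi/2)$, respectively, and let $\kappa$ be as in (1.3). Then $v=\kappa\xi\cos^{-2/s}\theta$ has the density

$$\rho(v)=\frac2{\pi\kappa}\int_{\{\theta:\ v\cos^{2/s}\theta<\kappa\}}\cos^{2/s}\theta\,d\theta .$$

Thus $0\le\rho\le1$, $\rho=1$ on $(0,\kappa)$, and $\int_M^\infty\rho=O(M^{-s/2})$.

For fixed $\xi$, the variable $v^{-s}$ has the arcsine distribution of $[0,b]$, where $b=(\kappa\xi)^{-s}$. The mean of $\log|X-v^{-s}|$ under this distribution is $\log(b/4)$ for $X\in[0,b]$, and is larger elsewhere. Averaging over $\xi$ yields

$$\int_0^\infty\log|X-v^{-s}|\,\rho(v)\,dv\ \ge\ \Lambda:=\log\frac{(e/\kappa)^s}{4},\qquad X\ge0, \tag{2.2}$$

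with equality for $X\le\kappa^{-s}$.

**Theorem 2.2.** *Let $\lambda_n\simeq(\omega/n)^s$, and let $\lambda$ be visible. Then*

$$\limsup_{k\to\infty}\ k\,E_k(\lambda)^{1/(2sk)}\le\frac{e\,\omega}{\kappa}\,(4\lambda)^{-1/s}. \tag{2.3}$$

*The limit exists and equals the right-hand side if, in addition,*

1. *$\lambda_n=(\omega/n)^s(1+O(n^{-\tau}))$ for some $0<\tau<1$;*
2. *$\lambda_n-\lambda_{n+1}\ge\exp(-(\log n)^3)$ for all large $n$;*
3. *$\log|\eta_n|=o(n)$ along a set $\mathcal N\subset\mathbb N$ of density one.*

*Proof.* By Lemma 2.1 it suffices to compare $H_k:=\frac1{2k}\log h_k-s\log(\omega/k)$ with $\Lambda$.

First the tail of $\rho$ is removed. For large $M$ let $\epsilon_M=\int_M^\infty\rho$. Let $\rho_M$ be equal to $\rho$ on $(0,M)$, to one on $[M,M+\epsilon_M]$, and to zero beyond. Replacing $\rho$ by $\rho_M$ changes the integral in (2.2) by at most some $\delta_M\to0$, uniformly in $X$. For $X\ge1$ this is seen by subtracting $\log X$ from the logarithm. For $X=x^{-s}$ with $1\le x\le\infty$, it follows from

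$$\bigl|\log|x^{-s}-v^{-s}|\bigr|\le C\log v+\log_+\frac1{|x-v|},\qquad v\ge M,$$

together with $|\rho-\rho_M|\le1$ and the tail estimate for $\rho$.

Let $S_k$ be the set of those $n$ at which the sequence $\lfloor k\int_0^{n/k}\rho_M\rfloor$ increases. It has $k$ elements, all below $(M+2)k$, and it contains every $n\le\kappa k$. The points $n/k$, $n\in S_k$, have the limit density $\rho_M$.

Put $X_n=(k/\omega)^s\lambda_n$, and let $\log_\varepsilon z=\log\max(|z|,\varepsilon)$ for $0<\varepsilon<1$. Uniformly for bounded $X$,

$$\frac1k\sum_{n\in S_k}\log_\varepsilon(X-X_n)\longrightarrow\int\log_\varepsilon(X-v^{-s})\,\rho_M(v)\,dv, \tag{2.4}$$

because the terms are equicontinuous in $X$ and are $O(1+\log_+(k/n))$. For the same reason (2.4) persists when $o(k)$ indices of size $O(k)$ are added or removed. The integral exceeds the one with the untruncated logarithm by an amount between $0$ and $C_M\varepsilon$.

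Insert $P(z)=\prod_{n\in S_k}(z-\lambda_n)$ into (2.1). This polynomial vanishes at $\lambda_n$ for $n\le\kappa k$, and all other indices satisfy $X_n\le\kappa^{-s}+o(1)$. Therefore $\limsup H_k\le\Lambda+\delta_M+C_M\varepsilon$. Letting $\varepsilon\to0$ and then $M\to\infty$ proves (2.3).

Now assume 1–3. Delete finitely many elements from $\mathcal N$, so that $\eta_n\ne0$ and condition 2 hold on all of $\mathcal N$. Complete $S_k\cap\mathcal N$ to a set $S$ of $k+1$ indices by adding $o(k)$ elements of $\mathcal N\cap[(M+2)k,(M+3)k]$. The divided difference of $\pi_k$ at the corresponding eigenvalues equals one, and $|\eta_i\pi_k(\lambda_i)|\le h_k^{1/2}$. Hence

$$h_k^{1/2}\ge\frac1{k+1}\,\min_{i\in S}\ |\eta_i|\prod_{n\in S\setminus\{i\}}|\lambda_i-\lambda_n|. \tag{2.5}$$

Here $\min_{i\in S}|\eta_i|\ge e^{-o(k)}$ by condition 3. Furthermore, uniformly for $X\ge0$,

$$\sum_{n\in S}\log_\varepsilon(X-X_n)\ge k(\Lambda-\delta_M-o(1)).$$

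For bounded $X$ this follows from (2.2) and (2.4). For $X$ beyond a constant depending on $\varepsilon$, it holds because at least half of the $X_n$, $n\in S$, are bounded.

It remains to estimate the cost of the truncation. By condition 1, $X_n^{-1/s}=n/k+O(k^{-\tau})$ on $S$. Thus $|X_i-X_n|\ge c_M|i-n|/k$ as soon as $|i-n|\ge C_Mk^{1-\tau}$. Using condition 2 for the remaining indices gives

$$\sum_{n\in S\setminus\{i\}}\log_+\frac{\varepsilon}{|X_i-X_n|}\le C_M\varepsilon k+O\bigl(k^{1-\tau}(\log k)^3\bigr).$$

So (2.5) yields $\liminf H_k\ge\Lambda-\delta_M-C_M\varepsilon$, and the assertion follows. ∎

## 3. Elliptic operators with a generic potential

Let $\Omega\subset\mathbb R^d$ be a bounded connected open set. Let $L$ be a selfadjoint, positive definite, uniformly elliptic operator in $L^2(\Omega)$, with real coefficients and Dirichlet boundary conditions, of one of the following types.

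- **(I)** $Lu=-\operatorname{div}(A\nabla u)+V_0u$, where the symmetric matrix $A$ and the function $V_0$ are bounded and measurable, and $\Omega$ is a Lipschitz domain.
- **(II)** $L$ has order $2p$, and both $\Omega$ and the coefficients are smooth up to the boundary.

The Weyl law (1.2) is assumed, with $s=2p/d$. For type (II) it always holds [1]. For nonsmooth coefficients see Métivier [15] and Section 4.

The starting function $y\in L^\infty(\Omega)$ is fixed, and satisfies one of two conditions.

- **(a)** $y$ is a nonzero polynomial, or $\operatorname{ess\,inf}y>0$.
- **(b)** $y\ne0$, $d\ge2$, and $L$ is of type (I) with $A$ Lipschitz continuous.

Choose an open cube containing $\overline\Omega$. Let $\psi_1,\psi_2,\dots$ be its real trigonometric system (products of sines and cosines, so that $|\psi_i|\le1$), ordered by the largest frequency. The potentials are

$$V=\sum_{i=1}^\infty a_it_i\psi_i,\qquad t_i\text{ independent and uniform in }[-1,1], \tag{3.1}$$

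where $(a_i)$ is a fixed positive nonincreasing sequence with

$$\sum_i a_i<\min\operatorname{spec}L,\qquad \log(1/a_i)\le(\log i)^{1+o(1)}. \tag{3.2}$$

For instance, $a_i=a\,i^{-\log\log(i+2)}$ makes every $V$ smooth, and as small as desired in any given $C^r$ norm when $a$ is small.

From now on $\mu_n$ and $u_n$ are the eigenvalues and real orthonormal eigenfunctions of $L+V$, and $\eta_n=\langle y,u_n\rangle$. After decreasing $\tau$, (1.2) holds uniformly in $V$ with the same $\omega$. Positive constants $c,C$ may change from line to line, but do not depend on $n$ or $V$. Powers $n^{\pm C}$ are used only for $n\ge2$.

Two standard facts will be used repeatedly. The first is elliptic regularity. There is $\alpha\in(0,1)$ with the following property. If $f\in\mathcal D(L)$ and $Lf=bf+F$, where $\|b\|_\infty\le M$ and $M\ge2$, then the extension of $f$ by zero satisfies

$$\|f\|_{C^\alpha}\le M^C(\|f\|_2+\|F\|_\infty). \tag{3.3}$$

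This follows by finitely many applications of the $L^r$ estimates for $L$ and a final Hölder estimate, each of which costs a factor $CM$; cf. [9, Chapter 8] for type (I). In particular, $\|u_n\|_{C^\alpha}\le n^C$.

The second fact concerns the Fejér kernel $F_{N,x}$ of order $N$ centered at $x$. It is a combination of the first $(2N+1)^d$ functions $\psi_i$ with uniformly bounded coefficients, and

$$\Bigl|\int F_{N,x}\,f-f(x)\Bigr|\le CN^{-\alpha}\|f\|_{C^\alpha} \tag{3.4}$$

for $f$ vanishing outside $\Omega$.

The first lemma provides a potential that moves one half of a cluster up and the other half down.

**Lemma 3.1.** *For $n\ge2$ there is an integer $J=J_n\le n^C$ such that the following holds with $b_n=c\,a_J/n^2$. Let $\mathcal U$ be spanned by $m\ge2$ of the functions $u_1,\dots,u_{2n}$. Then there is $z\in[-1,1]^J$ such that the quadratic form*

$$f\mapsto\int\Bigl(\sum_{i\le J}a_iz_i\psi_i\Bigr)f^2$$

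*on $\mathcal U$ has $\lfloor m/2\rfloor$ eigenvalues $\ge b_n$ and $\lceil m/2\rceil$ eigenvalues $\le-b_n$.*

*Proof.* Choose $x_1,\dots,x_m\in\overline\Omega$ so as to maximize the modulus of the interpolation determinant of $\mathcal U$. By Cramer's rule the associated Lagrange functions are bounded by one. Hence

$$\|f\|_2^2\le m|\Omega|\sum_jf(x_j)^2,\qquad f\in\mathcal U.$$

Let $G$ be the matrix of the evaluation map $f\mapsto(f(x_j))_j$ in an orthonormal basis of $\mathcal U$. The form $\sum_j(-1)^jf(x_j)^2$ has the matrix $G^T\operatorname{diag}((-1)^j)G$. It has $\lfloor m/2\rfloor$ positive and $\lceil m/2\rceil$ negative eigenvalues, all of modulus at least $\|G^{-1}\|^{-2}\ge1/(m|\Omega|)$.

Normalized $f\in\mathcal U$ satisfy $\|f^2\|_{C^\alpha}\le n^C$. By (3.4) there is $N\le n^C$, independent of $V$ and $\mathcal U$, such that the form $\int Wf^2$ with $W=\sum_j(-1)^jF_{N,x_j}$ differs from the previous one by at most $1/(2m|\Omega|)$ in norm. Let $J=(2N+1)^d$. The coefficients of $W$ are at most $Cm$, so multiplying $W$ by $a_J/(Cm)$ gives the required function. ∎

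Let $I\subset\{1,\dots,2n\}$ consist of $m\ge2$ consecutive indices, and let $0<\gamma,\varepsilon\le1$. Denote by $\mathcal A_n(I,\gamma,\varepsilon)$ the event that

- the cluster $(\mu_i)_{i\in I}$ has diameter at most $2n\gamma$, and distance at least $\gamma$ from all $\mu_i$ with $i\notin I$; and
- at least $19m/20$ of its members lie in one interval of length $\varepsilon\gamma$.

**Lemma 3.2.** *The probability of $\mathcal A_n(I,\gamma,\varepsilon)$ is at most $CnJ_n\,\varepsilon^{1/4}/b_n$.*

*Proof.* Write $\mathcal A$ for the event, and fix all $t_i$ with $i>J$. Let $h=c_0\varepsilon^{1/2}\gamma$, where $c_0\le1$ is a constant with $c_0\sum a_i\le1/4$. Divide $[-1,1]^J$ into congruent cubes with side between $h/2$ and $h$. Consider a cube $Q$ that contains a point $t^0\in\mathcal A$. It suffices to estimate $|\mathcal A\cap Q|/|Q|$.

Let $\mathcal U$ be the span of the eigenfunctions at $t^0$ with indices in $I$. Let $B(t)$ be the compression of $L+V(t)$ to this fixed space, so that $B$ is affine in $t$. For $t\in Q$,

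$$\|V(t)-V(t^0)\|_\infty\le\varepsilon^{1/2}\gamma/4.$$

Hence the compressions of $L+V(t)$ to $\mathcal U$ and to $\mathcal U^\perp$ have spectra at least $\gamma/2$ apart. Among the ordered eigenvalues of their direct sum, those of $B(t)$ occupy the positions $I$.

If the diagonal blocks of a symmetric $2\times2$ block matrix have spectra $\delta$ apart, then an off-diagonal block $R$ changes each ordered eigenvalue by at most $\|R\|^2/\delta$; see Mathias [14]. This carries over to the present operators by taking finite sections in the eigenbasis at $t^0$. Consequently,

$$\text{the eigenvalues of }B(t)\text{ differ from }\mu_i(t),\ i\in I,\text{ by at most }\varepsilon\gamma/8. \tag{3.5}$$

Let $l=\lfloor m/2\rfloor\lceil m/2\rceil$, so that $l\ge2m^2/9$. For a symmetric $m\times m$ matrix with eigenvalues $\nu_1,\dots,\nu_m$, let $\Psi$ be the $l$th elementary symmetric function of the numbers $(\nu_i-\nu_j)^2$, $i<j$. Being symmetric in the eigenvalues, $\Psi$ is a polynomial in the matrix entries, homogeneous of degree $2l$. Thus $\Phi(t)=\Psi(B(t))$ is a nonnegative polynomial of degree at most $2l$.

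Let $t^*$ be the center of $Q$, and take $z$ from Lemma 3.1. The coefficient of $r^{2l}$ in $\Phi(t^*+rz)$ is the value of $\Psi$ for the form in that lemma. It is at least $(2b_n)^{2l}$, because $l$ pairs of eigenvalues have opposite signs. Chebyshev's lower bound for the maximum of a polynomial with given leading coefficient, applied on $|r|\le h/4$, yields

$$\max_Q\Phi\ge(c\,h\,b_n)^{2l}. \tag{3.6}$$

Now let $t\in\mathcal A\cap Q$. By (3.5), all differences of eigenvalues of $B(t)$ are at most $3n\gamma$. All but at most $m^2/20\le l/4$ of them are at most $2\varepsilon\gamma$. Since $\Psi$ has at most $2^{m^2/2}\le C^l$ terms,

$$\Phi(t)\le(Cn\gamma\,\varepsilon^{3/4})^{2l}. \tag{3.7}$$

The inequality of Brudnyi and Ganzburg [4] states that a polynomial $\Phi$ of degree at most $D$ on a convex body $Q\subset\mathbb R^J$ satisfies

$$\max_Q|\Phi|\le\bigl(4J|Q|/|Z|\bigr)^D\sup_Z|\Phi|$$

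for every $Z\subset Q$ of positive measure. With (3.6) and (3.7) it gives

$$\frac{|\mathcal A\cap Q|}{|Q|}\le4J\,\frac{Cn\gamma\,\varepsilon^{3/4}}{c\,h\,b_n}\le\frac{CnJ\varepsilon^{1/4}}{b_n}.\qquad∎$$

The bound does not depend on $\gamma$, so it can be applied on many scales in succession.

**Theorem 3.3.** *For almost every $V$ in (3.1), all eigenvalues of $L+V$ are simple, and*

$$\mu_{n+1}-\mu_n\ge\exp\bigl(-(\log n)^{2+o(1)}\bigr),\qquad n\to\infty .$$

*Proof.* If there is a multiple eigenvalue, then for some $n$, some $I$ and some rational $\gamma$ the event $\mathcal A_n(I,\gamma,\varepsilon)$ occurs for all $\varepsilon$. By Lemma 3.2 this has probability zero.

Let $n$ be so large that $\mu_{2n}>\mu_n+1$ for all $V$. Put

$$\varepsilon=\Bigl(\frac{b_n}{n^6J_n}\Bigr)^4,\qquad r_\nu=\Bigl(\frac{\varepsilon}{4n}\Bigr)^\nu,\qquad\nu_*=\lceil20\log(2n)\rceil .$$

The union of the events $\mathcal A_n(I,r_\nu/(2n),\varepsilon)$ over all $I$ and all $0\le\nu<\nu_*$ has probability $O(n^{-3}\log n)$. By the Borel–Cantelli lemma, almost surely none of them occurs for large $n$.

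For such $n$ let $N_\nu$ be the number of eigenvalues within distance $r_\nu$ of $\mu_n$. Then $N_0\le2n$. Given $\nu<\nu_*$, let $\gamma=r_\nu/(2n)$, and let $I$ be the maximal block of consecutive indices that contains $n$ and has all its internal gaps below $\gamma$.

The block cannot reach the index $2n$, because $n\gamma<1$. Its cluster therefore has diameter below $2n\gamma=r_\nu$, so that $|I|\le N_\nu$. By maximality, the cluster has distance at least $\gamma$ from the other eigenvalues. It also contains all eigenvalues within distance $r_{\nu+1}=\varepsilon\gamma/2$ of $\mu_n$. If $N_{\nu+1}\ge2$, the failure of $\mathcal A_n(I,\gamma,\varepsilon)$ thus gives

$$N_{\nu+1}<\tfrac{19}{20}|I|\le\tfrac{19}{20}N_\nu .$$

Since $2n(19/20)^{\nu_*}\le1$, it follows that $N_{\nu_*}=1$. Finally, (3.2) gives $\log(1/r_{\nu_*})\le(\log n)^{2+o(1)}$. ∎

Next consider the components $\eta_n$. If $\mu_n$ is simple, let $g_n\perp u_n$ be the solution of

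$$(L+V-\mu_n)\,g_n=y-\eta_nu_n. \tag{3.8}$$

First order perturbation theory gives, for a locally smooth choice of $u_n$,

$$\frac{\partial\eta_n}{\partial t_i}=-a_i\int\psi_i\,u_ng_n. \tag{3.9}$$

Call $\mu_n$ *$\gamma$-isolated* if $|\mu_i-\mu_n|\ge\gamma$ for all $i\ne n$, and put $\gamma_n=\exp(-(\log n)^3)$. If $\mu_n$ is $\gamma_n$-isolated, then $\|g_n\|_2\le\|y\|_2/\gamma_n$, and (3.3) shows that

$$\|g_n\|_{C^\alpha}+\|u_ng_n\|_{C^\alpha}\le n^C/\gamma_n. \tag{3.10}$$

The next lemma shows that $\eta_n$ and the product in (3.9) are rarely small together.

**Lemma 3.4.** *Let $y$ satisfy* (a) *or* (b)*, and let $V$ have the properties stated in Theorem 3.3. Then $\eta_n=0$ implies $u_ng_n\not\equiv0$. Moreover, the indices $n$ with*

$$|\eta_n|\le\exp(-n^{5/6})\qquad\text{and}\qquad\max|u_ng_n|<\exp(-n^{3/4}) \tag{3.11}$$

*form a set of density zero.*

*Proof.* Suppose that $\eta_n=0$ and $u_ng_n\equiv0$. In case (a), $g_n$ vanishes on a ball on which $u_n\ne0$. By (3.8) $y$ vanishes there too, which is impossible. In case (b), $g_n\not\equiv0$ by (3.8). So $u_n$ vanishes on an open set, contrary to unique continuation.

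For the second assertion let $n$ be large, and assume the first inequality in (3.11).

*Case* (a). Since $\max|u_n|\ge|\Omega|^{-1/2}$, Hölder continuity gives $|u_n|\ge c$ on a ball $B_{2r}$ with $r=n^{-C}$. This ball necessarily lies in $\Omega$. On the concentric ball $B_r$ there is $\varphi\in C_0^\infty(B_r)$, with derivatives up to the order of $L$ bounded by one, such that $\int y\varphi\ge r^C$. Indeed, one may take a multiple of a cutoff function, multiplied by $y$ if $y$ is a polynomial. By (3.8),

$$\langle(L+V-\mu_n)g_n,\varphi\rangle\ge n^{-C}. \tag{3.12}$$

Let $G=\sup_{B_{2r}}|g_n|$. For type (II), moving $L$ onto $\varphi$ bounds the left-hand side of (3.12) by $n^CG$. For type (I), test (3.8) with $\chi^2g_n$, where $\chi$ is a cutoff function for $B_r\subset B_{2r}$. This gives Caccioppoli's inequality $\int_{B_r}|\nabla g_n|^2\le n^C(G^2+G)$, so the left-hand side of (3.12) is at most $n^C(G+G^{1/2})$. In both cases $G\ge n^{-C}$, and hence $\max|u_ng_n|\ge n^{-C}$. Thus (3.11) holds for only finitely many $n$.

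*Case* (b). Fix $\varphi\in C_0^\infty(\Omega)$ with $\int y\varphi\ne0$. Then $\varphi\in\mathcal D(L)$, and (3.8) gives $|\langle g_n,(L+V-\mu_n)\varphi\rangle|\ge c$. In view of (3.10), it follows that $|g_n|\ge n^{-C}$ on a ball $B$ with center in $\operatorname{supp}\varphi$ and radius $r=\exp(-C(\log n)^3)$.

A lower bound for $u_n$ on $B$ comes from quantitative unique continuation, in the following standard form. Let $D$ be a domain and $D_0\subset D$ compact. Let $U$ solve a uniformly elliptic equation in divergence form in $D$, with Lipschitz leading coefficients and a bounded potential. If $\sup_D|U|\le e^M$ with $M\ge1$, and $\max_{D_0}|U|\ge1$, then

$$\sup_{B(x,r)}|U|\ge r^{C_1M},\qquad x\in D_0,\quad r\le r_0. \tag{3.13}$$

Here $C_1$ and $r_0$ depend only on the two sets and on the bounds for the coefficients. This is the combination of the three ball and doubling inequalities of Garofalo and Lin [8]; see also [13]. The potential is removed locally by dividing by a positive solution.

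Let $\Omega_0\subset\Omega$ be a compact set containing $\operatorname{supp}\varphi$, and suppose that $\int_{\Omega_0}u_n^2\ge1/2$. Following a familiar device, add one variable and put

$$U(x,z)=(2|\Omega|)^{1/2}u_n(x)\exp(\sqrt{\mu_n}\,z).$$

Then $(L+V-\partial_z^2)U=0$ in $D=\Omega\times(-1,1)$. Since $d\ge2$, one has $\mu_n\le Cn$. So (3.13) applies with $D_0=\Omega_0\times\{0\}$ and $M=Cn^{1/2}$. It gives $\sup_B|u_n|\ge\exp(-n^{2/3})$ once $n$ exceeds a bound depending on $\Omega_0$. For these $n$ the second inequality in (3.11) fails.

It remains to count the other indices. The heat kernel of $L+V$ at time $t\le1$ is bounded by $Ct^{-d/2}$ [5]. Taking $t=1/\mu_n$ gives $\sum_{i\le n}u_i(x)^2\le Cn$. Hence at most $2Cn|\Omega\setminus\Omega_0|$ indices $i\le n$ have $\int_{\Omega_0}u_i^2<1/2$. Since $|\Omega\setminus\Omega_0|$ can be made arbitrarily small, the set defined by (3.11) has density zero. ∎

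**Lemma 3.5.** *Let $y$ satisfy* (a) *or* (b)*. For almost every $V$ all $\eta_n$ are nonzero, and $|\eta_n|>\exp(-n^{5/6})$ on a set of indices of density one.*

*Proof.* It is first shown that, for $0<\beta,\gamma\le1$ and $\zeta>0$,

$$\mathbb P\bigl(\mu_n\text{ is }\gamma\text{-isolated},\ |\partial\eta_n/\partial t_i|\ge\beta,\ |\eta_n|\le\zeta\bigr)\le\frac{C\zeta}{\beta^2\gamma^2}. \tag{3.14}$$

Fix all variables except $t_i$, and divide $[-1,1]$ into intervals of length between $c\beta\gamma^2/2$ and $c\beta\gamma^2$, with $c$ small. Consider an interval containing a point of the event. In a complex disc of radius comparable to $\gamma$ about that point, $u_n$ can be chosen analytic and bounded in $L^2(\Omega)$. By Cauchy's estimate, $|\partial^2\eta_n/\partial t_i^2|\le C/\gamma^2$ on the interval. Hence $|\partial\eta_n/\partial t_i|\ge\beta/2$ there, and $|\eta_n|\le\zeta$ holds on a subset of length at most $4\zeta/\beta$. Summing over the intervals proves (3.14).

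If $V$ is as in Lemma 3.4 and $\eta_n=0$, then one of the derivatives (3.9) is nonzero. Letting $\zeta\to0$ in (3.14), for all $i$ and all rational $\beta,\gamma$, shows that $\eta_n\ne0$ almost surely.

Now let $n$ be large, and suppose that $\mu_n$ is $\gamma_n$-isolated and that $\max|u_ng_n|\ge\exp(-n^{3/4})$. Apply (3.4) to $u_ng_n$ at a point where this maximum is attained, and use (3.10). It follows that

$$\Bigl|\int\psi_i\,u_ng_n\Bigr|\ge\exp(-Cn^{3/4})\qquad\text{for some } i\le\exp(Cn^{3/4}).$$

By (3.2) and (3.9), this implies $|\partial\eta_n/\partial t_i|\ge\exp(-n^{4/5})$. According to (3.14), the probability that these suppositions hold together with $|\eta_n|\le\exp(-n^{5/6})$ is at most

$$C\exp\bigl(Cn^{3/4}+2n^{4/5}+2(\log n)^3-n^{5/6}\bigr).$$

These bounds are summable. So, almost surely, every large $n$ with $|\eta_n|\le\exp(-n^{5/6})$ satisfies both inequalities in (3.11). Lemma 3.4 completes the proof. ∎

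The main result can now be stated.

**Theorem 3.6.** *Let $L$ be of type* (I) *or* (II) *and satisfy (1.2), and let $y$ satisfy* (a) *or* (b)*. Let $V$ be given by (3.1) and (3.2), and let $\lambda_{j,k}$ be the Ritz values of $(L+V)^{-1}$ after $k$ Lanczos steps with starting function $y$. Then, for almost every $V$ and every fixed $j$,*

$$\frac1{\lambda_{j,k}}-\mu_j=\Bigl(\frac{q_j+o(1)}k\Bigr)^{2sk},\qquad q_j=\frac{e\,\omega}{\kappa}\Bigl(\frac{\mu_j}4\Bigr)^{1/s},\qquad k\to\infty. \tag{3.15}$$

*Proof.* Apply Theorem 2.2 with $\lambda_n=1/\mu_n$. Condition 1 is (1.2). Condition 2 follows from Theorem 3.3, because $\mu_n\mu_{n+1}\le n^C$. Condition 3 follows from Lemma 3.5.

By the same two results, almost surely all eigenvalues are simple and visible. Hence $E_k(\lambda_j)=\lambda_j-\lambda_{j,k}$ for large $k$, and $1/\lambda_{j,k}-\mu_j\simeq\mu_j^2E_k(\lambda_j)$. ∎

By (2.3), the right-hand side of (3.15) bounds the error in a visible eigenvalue $\mu_j$ for every potential and every starting function. Thus a prescribed starting function almost surely converges at the slowest rate that Weyl's law permits. The exceptional set of potentials must depend on $y$, since $y$ could be an eigenfunction of $L+V$. Unlike Hanke's formula for his model problem, (3.15) leaves factors of size $e^{o(k)}$ undetermined.

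## 4. Examples

For second order operators one has $s=2/d$, and Weyl's constant is

$$\omega=\frac{1}{(4\pi)^{d/2}\,\Gamma(1+d/2)}\int_\Omega(\det A)^{-1/2}\,dx.$$

Since $\kappa=\Gamma(\frac{d+1}2)/(\sqrt\pi\,\Gamma(1+\frac d2))$, the constant in (3.15) becomes

$$q_j=\frac{e\sqrt\pi}{\Gamma(\frac{d+1}2)}\Bigl(\frac{\mu_j}{16\pi}\Bigr)^{d/2}\int_\Omega(\det A)^{-1/2}\,dx. \tag{4.1}$$

For $-u''$ on $(0,1)$ and $\mu_1=\pi^2$ this is $\pi e/4$, the value found in [10].

The experiment in [10, Section 4] concerns $Lu=-\operatorname{div}(a\nabla u)$ on the unit square with $y\equiv1$, where $a=100$ on $[0,\frac12]^2$ and $a=1$ elsewhere. Dirichlet–Neumann bracketing on the four subsquares gives (1.2) with $s=1$ and $\tau=1/2$. Theorem 3.6 applies, and for almost every $V$ the error is

$$\bigl((q_j+o(1))/k\bigr)^{2k},\qquad q_j=\frac{301}{400}\cdot\frac{e\,\mu_j}{8\pi}.$$

With the value $\mu_1\approx38.0$ computed there, $q_1\approx3.1$ for small $V$. The theorem does not decide whether $V=0$ itself is exceptional for this operator.

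In special cases Theorem 2.2 can be applied without a potential. Take $-\Delta$ on $(0,1)\times(0,2^{1/4})$ and $y=x_1x_2$. The eigenvalues $\pi^2(i^2+j^2/\sqrt2)$ satisfy $\mu_{n+1}-\mu_n\ge c/n$, because $\sqrt2$ is a quadratic irrational. The components of $y$ have modulus proportional to $1/(ij)$. Hence (3.15) holds with $V=0$.

In general, however, the potential cannot be dispensed with. Let $\lambda_1'>\lambda_2'>\dots$ be the distinct visible eigenvalues. Prescribing zeros at the first $k$ of them, as Hanke does, gives

$$h_k\le\|y\|^2\prod_{n\le k}(\lambda_n')^2.$$

Together with Lemma 2.1 this has the following consequences for $L=-\Delta$ and $V=0$.

- On the unit square the numbers $\mu_n/\pi^2$ are sums of two squares, and such integers have density zero. So $\lambda_n'=o(1/n)$, and the error is $(o(1)/k)^{2k}$ for every $y$.
- On the unit cube in dimension $d\ge3$ the numbers $\mu_n/\pi^2$ are integers. The error is at most $(C/k)^{2k}$ for every $y$, whereas the exponent in (3.15) is $4k/d$.
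- On a ball in dimension $d\ge2$ with $y\equiv1$, only radial eigenfunctions contribute. So $\lambda_n'=O(n^{-2})$, and the error is at most $(C/k)^{4k}$.

These faster rates are unstable. In each case, for a given nonzero bounded $y$, almost every potential (3.1) restores the rate (3.15), however small the sequence $(a_i)$ is scaled.
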